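# A Sliding-Window Approach to U-statistics and Other Nonlinear Statistics of Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the partial sum of a strictly stationary, strongly mixing sequence with $p>3$ moments, positive limiting variance and mixing rate $O(k^{-a})$, where $a>2p/(p-3)$. We ask how regular a remainder $R_n$ must be for $S_n+R_n$ to satisfy a Berry–Esseen bound of order $n^{-1/2}$. It suffices that $R_n$ be bounded in $L^2$ and change by $O((k/n)^\gamma)$ in $L^2$ when the data are shifted by $k$ steps, with $\gamma>a/(4a-1)$. This threshold tends to $1/4$ as $a\to\infty$, and $\gamma=1/4$ is insufficient even for i.i.d. Gaussian data. Under a non-lattice condition and a convergence condition on $(S_n,R_n)$, we also obtain a one-term Edgeworth expansion. As a consequence, non-degenerate U-statistics of any order, with a measurable kernel having uniformly bounded $p$-th moments, satisfy the $n^{-1/2}$ bound for all stationary sequences that are absolutely regular at the above rate. In the non-lattice case they admit an explicit expansion with remainder $o(n^{-1/2})$. No Markov property, regeneration or Cramér condition is assumed.

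**Keywords and phrases:** U-statistics, nonlinear statistics, strong mixing, absolute regularity, Berry–Esseen inequality, Edgeworth expansion, local time.

**AMS Subject Classification:** 60F05, 60G10, 62E20.

## 1 Introduction

After rescaling, many statistics take the form $S_n+R_n$, where $S_n$ is a sum of order $\sqrt n$ and $R_n$ is a remainder of order one. U-statistics are the basic example. For independent data, the normal approximation has error $O(n^{-1/2})$ when the remainder depends only weakly on each observation, see [19, 9, 5]. For dependent data, the central limit theorem for U-statistics of absolutely regular sequences goes back to [21, 7]. Under geometric mixing, Bentkus, Götze and Tikhomirov [1] obtained the rate $n^{-1/2}$ up to a power of $\log n$ for a large class of statistics, as Tikhomirov [17] had done for sums.

Published bounds without the logarithm use more structure. For sums, they rely on the Markov property [4], uniform mixing [15], or a representation through independent innovations [12]. In the last setting, Jirak and Wu [13] have recently treated studentized U-statistics with separately Lipschitz kernels. See also [20] for statistics of uniformly mixing data. Edgeworth expansions are usually derived under the approximate Markov and conditional Cramér conditions of [10], see [14] for U-statistics.

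Bertail and Clémençon [3] proposed regeneration as an alternative to mixing for U-statistics of Harris chains. Their work leads to two questions. First, their Berry–Esseen bound is derived from a lemma (Lemma 20 there) according to which an $L^2$ bound on $R_n$ is enough to preserve the rate. That lemma fails in general, as an example in [5] shows. What should replace it? Second, they leave open the Edgeworth expansion, because the regenerative method couples the degenerate part of the statistic with the lattice-valued block lengths. Is regeneration needed for such refinements at all?

The purpose of this paper is to address both questions. We add one condition to the $L^2$ bound: the remainder must vary slowly when the observation window slides along the sequence. The condition involves second moments only, and requires neither symmetry nor smoothness of the statistic. It yields the rate $n^{-1/2}$ under the moment and mixing exponents that Bolthausen [4] requires for *linear* statistics of *Markov chains*. When mixing is faster than any power, the admissible Hölder exponents are exactly those above $1/4$. This criterion appears to be new even for i.i.d. data. The same method gives the first Edgeworth correction. We apply both results to U-statistics with measurable kernels, for which we know of no earlier $n^{-1/2}$ bound under absolute regularity alone, even at a geometric rate.

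Our results concern stationary sequences and deterministic standardization, and our constants are not explicit. The Edgeworth remainder is $o(n^{-1/2})$. We do not prove the remainder $O(n^{-1})$ discussed in [3].

The paper is organized as follows. Section 2 sets out the assumptions and the method. The general theorems are stated in Section 3 and applied in Section 4. Section 5 shows that the exponent $1/4$ is critical. Proofs are given in the Appendix.

## 2 Theoretical background

### 2.1 Notation and primary assumptions

Let $X=(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with values in a measurable space $E$ and marginal law $\mu$. We realize it on $E^{\mathbb Z}$ and write $\theta$ for the shift, so that $X_i\circ\theta=X_{i+1}$. For a random variable $V$, set $V^{(k)}=V\circ\theta^k$.

Let $\mathcal F_i^j=\sigma(X_i,\dots,X_j)$. The strong mixing coefficient is
$$\alpha(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$
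The absolute regularity coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge k})$ and the product of its two marginals.

Given a measurable $f:E\to\mathbb R$, put $Y_i=f(X_i)$, $S_n=Y_1+\dots+Y_n$ and $\varphi_n(t)=\mathbb E e^{itS_n}$. The standard normal distribution function is $\Phi$. We use the following assumptions.

$\mathbf{A_0}$ (Moments.) $\mathbb EY_0=0$ and $\mathbb E|Y_0|^p<\infty$, where $3<p<\infty$.

$\mathbf{A_1}$ (Strong mixing.) $\alpha(k)=O(k^{-a})$, where $a>2p/(p-3)$.

$\mathbf{A_2}$ (Non-degeneracy.) $\sigma^2=\sum_{k\in\mathbb Z}\mathbb E[Y_0Y_k]>0$.

$\mathbf{A_3}$ (Non-lattice condition.) There are no $t\ne0$, $\lambda\in\mathbb R$ and random variable $g$ with $|g|=1$ such that $e^{itY_1}\,g\circ\theta=e^{i\lambda}g$ almost surely.

For bounded $f$, any $a>2$ is allowed, by taking $p$ large. Condition $\mathbf{A_3}$ is the usual aperiodicity condition, see [11]. For i.i.d. data it says that $Y_0$ is non-lattice. We also set $\kappa=\sum_{j,k\in\mathbb Z}\mathbb E[Y_0Y_jY_k]$, which converges absolutely under $\mathbf{A_0}$–$\mathbf{A_1}$.

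### 2.2 Classical tools

Write $\mathrm{Cov}(\xi,\xi')=\mathbb E\xi\xi'-\mathbb E\xi\,\mathbb E\xi'$, also for complex variables. Suppose that $\xi$ is $\mathcal F_{-\infty}^0$-measurable, $\xi'$ is $\mathcal F_k^\infty$-measurable and $1/q+1/q'\le1$. Davydov's inequality states that, for an absolute constant $C$,
$$|\mathrm{Cov}(\xi,\xi')|\le C\,\alpha(k)^{1-1/q-1/q'}\|\xi\|_q\|\xi'\|_{q'}.\tag{1}$$
Under $\mathbf{A_0}$–$\mathbf{A_2}$, Ibragimov's theorem gives $\mathbb ES_n^2/n\to\sigma^2$ and $S_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$. In particular, $S_n^2/n$ is uniformly integrable. We refer to [16] for both results.

### 2.3 The sliding-window method

The events $\{S_n+R\le x\}$ and $\{S_n\le x\}$ can differ only when $|S_n-x|\le|R|$. The danger is that $R$ may be large precisely on the rare event that $S_n$ is close to $x$.

By stationarity, we may average the probability of this event over the shifted pairs $(S_n^{(i)},R^{(i)})$. As $i$ varies, $S_n^{(i)}$ moves like a random walk, whereas $R^{(i)}$ moves slowly. The problem thus becomes one about the time that a walk spends near a level. The visits of a random walk to a level resemble a set of dimension $1/2$. The exponent $1/4$ is the one in the trace theorem that restricts a function of fractional $L^2$-smoothness to such a set.

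The averaging step is in the spirit of van der Corput's inequality. Our Fourier treatment of occupation times is in the spirit of Berman [2].

## 3 Asymptotic theory of perturbed sums

### 3.1 Sliding norm and occupation times

**Definition 1 (Sliding norm)** *For $R\in L^2(\mathbb P)$, $n\ge1$ and $\gamma>0$, set*
$$\|R\|_{n,\gamma}=\|R\|_2+\max_{1\le k\le n}\,(n/k)^{\gamma}\,\|R^{(k)}-R\|_2 .$$

The variable $R$ may depend on the whole sequence $X$.

**Definition 2 (Maximal occupation density)** *For $1\le\ell\le n/2$ and $x\in\mathbb R$, set*
$$M_\ell(x)=\sup_{q\ge1}\frac1{q\ell}\,\#\{0\le i<\ell:\ |S_n^{(i)}-x|\le q\}.$$

The following estimate is the key to what follows.

**Proposition 3 (Occupation bound)** *Assume $\mathbf{A_0}$–$\mathbf{A_2}$ and let $\gamma>a/(4a-1)$. There exist $\eta>0$ and $C<\infty$ such that, for all $x\in\mathbb R$ and $1\le\ell\le n/2$,*
$$(\ell/n)^\gamma\,\|M_\ell(x)\|_2\le Cn^{-1/2}(\ell/n)^{2\eta}.$$

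### 3.2 Berry–Esseen bound and Edgeworth expansion

**Theorem 4 (Berry–Esseen bound)** *Assume $\mathbf{A_0}$–$\mathbf{A_2}$ and let $\gamma>a/(4a-1)$. There exists $C<\infty$, depending only on $\gamma$, $f$ and the law of $X$, such that for all $n\ge1$ and all $R\in L^2(\mathbb P)$,*
$$\sup_x\mathbb P\{|S_n-x|\le|R|\}\le C\,\frac{1+\|R\|_{n,\gamma}}{\sqrt n},\tag{2}$$
$$\sup_z\left|\mathbb P\left\{\frac{S_n+R}{\sigma\sqrt n}\le z\right\}-\Phi(z)\right|\le C\,\frac{1+\|R\|_{n,\gamma}}{\sqrt n}.\tag{3}$$

**Remark 5 (On the exponent)** Since $a>2$, every $\gamma\ge2/7$ is allowed. The applications below have $\gamma=1/2$. If $\alpha(k)$ decreases faster than any power, every $\gamma>1/4$ is allowed, and Proposition 10 shows that this is optimal. For a fixed finite $a$, we do not claim that $a/(4a-1)$ is optimal.

**Theorem 6 (Edgeworth expansion)** *Assume $\mathbf{A_0}$–$\mathbf{A_3}$. Let $(R_n)$ satisfy $\sup_n\|R_n\|_{n,\gamma}<\infty$ for some $\gamma>a/(4a-1)$. Suppose that, for each $u\in\mathbb R$,*
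$$\mathbb E\big[R_ne^{iuS_n/(\sigma\sqrt n)}\big]\to\hat\Lambda(u),$$
*where $\hat\Lambda$ is integrable. Put $\Lambda(z)=(2\pi)^{-1}\int e^{-iuz}\hat\Lambda(u)\,du$. Then, uniformly in $z$,*
$$\mathbb P\left\{\frac{S_n+R_n}{\sigma\sqrt n}\le z\right\}=\Phi(z)-\frac1{\sqrt n}\left\{\frac{\kappa}{6\sigma^3}(z^2-1)\Phi'(z)+\frac{\Lambda(z)}{\sigma}\right\}+o(n^{-1/2}).$$

The linear case $R=0$ is an intermediate step in both theorems. We know of no published statement of it under strong mixing alone, so a proof is included (Lemma 16).

## 4 U-statistics and smooth functionals

### 4.1 U-statistics

Let $r\ge2$, let $h:E^r\to\mathbb R$ be symmetric and measurable, and set
$$U_n(h)=\binom nr^{-1}\sum_{1\le i_1<\dots<i_r\le n}h(X_{i_1},\dots,X_{i_r}),\qquad\mu(h)=\int h\,d\mu^{\otimes r}.$$

$\mathbf{A_4}$ (Absolute regularity and kernel moments.) For some $p\in(3,\infty)$ and $a>2p/(p-3)$,
$$\beta(k)=O(k^{-a})\quad\text{and}\quad\sup_{i_1<\dots<i_r}\mathbb E|h(X_{i_1},\dots,X_{i_r})|^p<\infty.$$

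The Hoeffding kernels are
$$h_d(x_1,\dots,x_d)=\int h\ d\big[(\delta_{x_1}-\mu)\otimes\dots\otimes(\delta_{x_d}-\mu)\otimes\mu^{\otimes(r-d)}\big].$$
We take $f=h_1$, so that $\mathbf{A_4}$ implies $\mathbf{A_0}$–$\mathbf{A_1}$. With $X'$ an independent copy of $X$, define
$$\Delta=\sum_{k\ge1}\mathbb Eh_2(X_0,X_k),\qquad\Gamma=\sum_{k,l\in\mathbb Z}\mathbb E\big[h_2(X_0,X_0')h_1(X_k)h_1(X_l')\big].$$

**Theorem 7 (U-statistics)** *Assume $\mathbf{A_4}$ and $\mathbf{A_2}$, and let $F_n$ be the distribution function of $\sqrt n\,(U_n(h)-\mu(h))/(r\sigma)$.*

*(i) There exists $C<\infty$ such that $\sup_z|F_n(z)-\Phi(z)|\le Cn^{-1/2}$ for all $n\ge r$.*

*(ii) The series $\Delta$ and $\Gamma$ converge absolutely. If $\mathbf{A_3}$ also holds, then uniformly in $z$,*
$$F_n(z)=\Phi(z)-\frac{\Phi'(z)}{\sqrt n}\left\{\frac{(r-1)\Delta}{\sigma}+\frac{\kappa+3(r-1)\Gamma}{6\sigma^3}(z^2-1)\right\}+o(n^{-1/2}).$$

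**Remark 8 (Examples)** For bounded kernels, such as those of the Wilcoxon statistic and the correlation integral, $\mathbf{A_4}$ reduces to $\beta(k)=O(k^{-a})$ for some $a>2$. The Gini mean difference requires $p$ moments of $X_0$, and the sample variance requires $2p$. A stationary aperiodic Harris chain has $\beta(k)=O(k^{-a})$ when its regeneration time has a moment of order $a+1$, see Chapter 9 in [16].

### 4.2 Smooth functionals

For smooth statistics, strong mixing is enough.

**Corollary 9 (Functions of a mean)** *Let $W_i=w(X_i)$ be bounded, with values in a separable real Hilbert space, and let $\bar W_n$ be the sample mean. Let $H$ be a real function on that space with a Lipschitz gradient. Assume that $\alpha(k)=O(k^{-a})$ for some $a>2$, and that $\mathbf{A_2}$ holds for $Y_i=\langle\nabla H(\mathbb EW_0),W_i-\mathbb EW_0\rangle$. Then*
$$\sup_z\big|\mathbb P\{\sqrt n\,(H(\bar W_n)-H(\mathbb EW_0))\le\sigma z\}-\Phi(z)\big|=O(n^{-1/2}).$$

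This covers, for instance, non-degenerate L-statistics of bounded data with a Lipschitz weight function. One takes $w(x)=\mathbb I_{\{x\le\cdot\}}$ in the space $L^2$ of a bounded interval.

## 5 An example at the critical exponent

**Proposition 10 (Failure at $\gamma=1/4$)** *Let the $Y_i$ be i.i.d. standard normal, and set*
$$R_n=\log\frac{\sqrt n+|S_n|}{1+|S_n|}.$$
*Then $\sup_n\|R_n\|_{n,1/4}<\infty$. However, for some $c_1>0$ and all large $n$,*
$$\Phi(0)-\mathbb P\{S_n+R_n\le0\}\ge c_1n^{-1/2}\log n.$$

## Appendix – Technical proofs

Unless stated otherwise, $\mathbf{A_0}$–$\mathbf{A_2}$ are in force. Constants implied by $\lesssim$ may depend on the process and on fixed parameters, but not on $n,\ell,x,t$ or $R$. We may assume that $n$ is large.

Since $\|R\|_{n,\gamma}$ is nondecreasing in $\gamma$, we may also assume $\gamma\le1/3$. The condition on $\gamma$ reads $3\gamma/2-\gamma(2a+1)/(4a)>1/4$. We can therefore fix $b\in(2,a)$ and $\varepsilon\in(0,1/8)$ such that, with $c=b/(2b+1)-\varepsilon$,
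$$c>\frac25,\qquad b\Big(\frac14-4\varepsilon\Big)>\frac12,\qquad\frac{3\gamma}2-\frac\gamma{4c}>\frac14.\tag{4}$$

### Preliminary bounds on characteristic functions

Define
$$\rho_N(t)=\sup\big|\mathbb E[Ae^{itS_N}B]\big|,$$
where the supremum is over $\mathcal F_{-\infty}^0$-measurable $A$ and $\mathcal F_{N+1}^\infty$-measurable $B$ with $|A|,|B|\le1$. This quantity is nonincreasing in $N$, Lipschitz in $t$ for fixed $N$, and at least $|\varphi_N(t)|$.

**Lemma 11** *For some $c_0>0$, we have $\rho_N(t)\lesssim e^{-c_0t^2N}+|t|^{2b}$ for all $N$ and $t$.*

*Proof.* Only small $t\ne0$ need to be considered. We use an expansion of the type introduced in [17]. Let $m=\lceil|t|^{-2b/a}\rceil$, so that $\alpha(m)\lesssim|t|^{2b}$. Fix an even integer $s$ with $(s/2)(1-b/a)\ge2b$, and put $N_0=m+\lceil4/(\sigma t)^2\rceil$.

Place $s$ consecutive intervals of length $m$ after time $N_0$. Let $G_j$ be the sum of the $Y_i$ over the $j$-th one, and set $\xi_j=e^{itG_j}-1$. Then $\mathbb E|\xi_j|\lesssim|t|^{1-b/a}$ and
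$$\prod_{j\le s}(1+\xi_j)=\sum_{j\le s}\xi_1\cdots\xi_{j-1}\prod_{i>j}(1+\xi_i)+\xi_1\cdots\xi_s.$$
Insert this identity in $\mathbb E[Ae^{itS_{N_0+sm+N}}B]$. By (1), the last term contributes at most $2^{s/2}\mathbb E|\xi_2\xi_4\cdots\xi_s|\lesssim|t|^{2b}$.

The $j$-th term does not involve the $j$-th interval, so its expectation factorizes up to $O(\alpha(m))$. The right-hand factor is at most $\rho_N(t)$ in modulus. For $j\ge2$, the left-hand factor is $o(1)$ as $t\to0$. For $j=1$, removing the first $m$ summands and using (1) bounds it by $|\varphi_{N_0-m}(t)|+o(1)$. This equals $e^{-2}+o(1)$ by the central limit theorem. Hence, for small $t$,
$$\rho_{N_0+sm+N}(t)\le\tfrac12\rho_N(t)+O(|t|^{2b}).$$
Since $N_0+sm\lesssim t^{-2}$, iteration gives the result. ∎

**Lemma 12** *Under $\mathbf{A_3}$, $\rho_N\to0$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$.*

*Proof.* By Dini's theorem, it suffices to fix $t\ne0$. The closed subspaces $\mathcal H_N=e^{itS_N}L^2(\mathcal F_{N+1}^\infty)$ decrease to a subspace $\mathcal H$. If $g,g'\in\mathcal H$, then $g\overline{g'}$ is tail measurable, hence constant by strong mixing. So $\mathcal H$ is either zero or spanned by a function of modulus one. The isometry $g\mapsto e^{itY_1}g\circ\theta$ maps $\mathcal H_N$ into $\mathcal H_{N+1}$ and thus preserves $\mathcal H$. By $\mathbf{A_3}$, $\mathcal H=\{0\}$. The projections on $\mathcal H_N$ therefore tend strongly to zero.

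Suppose that $\mathbb E[A_Ne^{itS_N}B_N]\ge\delta>0$ for all $N$, with $A_N,B_N$ as in the definition of $\rho_N$. Along a subsequence, $A_N$ converges weakly in $L^2$ to some $A$, and $\zeta_N=(A_N-A)e^{itS_N}B_N$ converges weakly to some $\zeta$. By the first paragraph, $\mathbb E[Ae^{itS_N}B_N]\to0$, so $\mathbb E\zeta\ge\delta$.

For $N<N'$, the factor $e^{itS_N}$ cancels in $\zeta_N\overline{\zeta_{N'}}$. Hence (1) gives
$$|\mathbb E\zeta_N\overline{\zeta_{N'}}|\le\big|\mathbb E(A_N-A)\overline{(A_{N'}-A)}\big|+O(\alpha(N)).$$
Letting $N'\to\infty$ and then $N\to\infty$ yields $\zeta=0$, a contradiction. ∎

The next lemma turns smallness of $\rho_N(t)$ into a quantitative estimate.

**Lemma 13** *There exists $\delta_0>0$ such that, whenever $\rho_{N_0}(t)\le\delta_0$,*
$$\sum_{k=0}^N|\varphi_k(t)|^2\lesssim N_0^{1-\varepsilon}N^\varepsilon\qquad\text{for all }N\ge N_0,$$
*with a constant independent of $t$ and $N_0$.*

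*Proof.* Fix integers $K$ and $s$ with $K^\varepsilon\ge6$ and $3\cdot6^s\ge17K$. Put $L=K^s$ and $\delta_0=1/L$. For $\lambda\in\mathbb R$, let $e_k=e^{i(tS_k+\lambda k)}$ and $V_N=\sum_{k=1}^Ne_k$. Then $V_{JN}=\sum_{j<J}W_j$, where $W_j=e_{jN}V_N^{(jN)}$.

Taking moduli and applying (1) to non-adjacent blocks gives
$$\|V_{KN}\|_2^2\le3K\|V_N\|_2^2+K^2\|V_N\|_1^2+C_1K^2,\tag{5}$$
because $N^2\alpha(N)$ is bounded.

Now let $N\ge N_0$. Put $P_0=0$ and $P_j=\mathbb E[W_j\mid\mathcal F_{-\infty}^{(j-1)N}]$ for $j\ge1$. The variables $W_j-P_j$ are orthogonal when their indices differ by at least two. Thus
$$\Big\|\sum_{j<L}(W_j-P_j)\Big\|_2\le\sqrt{3L}\,\|V_N\|_2.$$
For $j\ge1$, we have $\|P_j\|_1=\mathbb E[AW_j]$ for some $\mathcal F_{-\infty}^{(j-1)N}$-measurable $A$ of modulus one. Truncating $V_N^{(jN)}$ at level $y$ bounds this by $y\delta_0+\|V_N\|_2^2/y$. The minimum over $y$ is $2L^{-1/2}\|V_N\|_2$. Therefore
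$$\|V_{LN}\|_1\le4\sqrt L\,\|V_N\|_2.\tag{6}$$

Put $u_i=\|V_{K^iN_0}\|_2^2/(K^iN_0)$. Applying (5) at length $LN$ and then (6), we obtain
$$u_{i+s+1}\le3u_{i+s}+16Ku_i+C_1K.$$
Since $u_i\le LN_0$ for $i\le s$, induction gives $u_i\le\max(L,C_1)\,N_06^i$, uniformly in $\lambda$.

Finally, write $N'=K^iN_0$ and $\varphi_{-k}=\overline{\varphi_k}$. As a function of $\lambda$,
$$u_i=\sum_{|k|<N'}(1-|k|/N')\varphi_k(t)e^{i\lambda k}$$
is nonnegative and has mean one over $[0,2\pi]$. Parseval's identity gives
$$\sum_{|k|<N'}(1-|k|/N')^2|\varphi_k(t)|^2\le\sup_\lambda u_i\lesssim N_0(N'/N_0)^\varepsilon.$$
Choose $i$ with $2N\le N'\le2KN$. ∎

Call $T>0$ *admissible* if there is a constant $C_T$ such that $\rho_N(t)\le\delta_0$ whenever $0<|t|\le T$ and $N\ge C_T/t^2$. By Lemma 11, every small $T$ is admissible. Under $\mathbf{A_3}$, every $T$ is admissible, by Lemma 12.

### Proof of Proposition 3

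Fix an admissible $T$. Below, $\tau$ ranges over $\{T2^{-j}:j\ge0\}$, and $I_\tau=\{t:\tau/2<|t|\le\tau\}$. For $1\le\ell\le n/2$, put
$$Z_\ell(t)=\frac1\ell\sum_{j<\ell}e^{itS_n^{(j)}},\qquad B_\ell(\tau)=\sup_g\Big\|\int_{I_\tau}g(t)Z_\ell(t)\,dt\Big\|_2,$$
where $g$ ranges over deterministic measurable functions with $|g|\le1$.

**Lemma 14** *Let $d_\tau=\min\{1,(\tau\sqrt\ell)^{2\varepsilon-1}\}$. For $0<w\le\tau$,*
$$B_\ell(\tau)\lesssim\tau\big\{d_\tau(w\sqrt n)^{-1/2}+w^b\big\}.$$

*Proof.* For $k<\ell$, we have $S_n^{(k)}-S_n=S_k^{(n)}-S_k$. By (1), the characteristic function of this variable is $|\varphi_k(t)|^2+O(n^{-a})$. Lemma 13 then gives, for $|t|\le T$,
$$\mathbb E|Z_\ell(t)|^2\le\frac2\ell\sum_{k<\ell}|\varphi_k(t)|^2+O(n^{-a})\lesssim\min\{1,(t^2\ell)^{\varepsilon-1}\}.$$
All the windows in $Z_\ell$ contain the indices $\ell+1,\dots,n$. Hence we also have
$$|\mathbb EZ_\ell(t)\overline{Z_\ell(t')}|\le\rho_{n-\ell}(t-t').$$
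Combine the two bounds, using the Cauchy–Schwarz inequality, Lemma 11 and $\min(y,y'+y'')\le y^{1-\varepsilon}y'^{\,\varepsilon}+y''$. For $t,t'\in I_\tau$, this yields
$$|\mathbb EZ_\ell(t)\overline{Z_\ell(t')}|\lesssim d_\tau^2\,e^{-\varepsilon c_0n(t-t')^2/2}+|t-t'|^{2b}.$$
So the integral of $gZ_\ell$ over a subinterval of $I_\tau$ of length at most $w$ has second moment $\lesssim wd_\tau^2n^{-1/2}+w^{2b+2}$. Split $I_\tau$ into $O(\tau/w)$ such intervals and apply Minkowski's inequality. ∎

Take $w=\min(\tau,w_*)$ with $w_*=(\ell\sqrt n)^{-1/(2b+1)}$, and write $v=\tau\sqrt\ell$. Since $(w_*\ell\sqrt n)^{-1/2}=w_*^b$, the lemma gives
$$B_\ell(\tau)\lesssim(n\ell)^{-1/4}\min(v^{1/2},v^{-1/4})+\{\min(v,v^{2\varepsilon})+\tau\}\,w_*^b.$$
Summing over $\tau$, we obtain for every $u\ge0$
$$\sum_{\tau>u/\sqrt\ell}B_\ell(\tau)\lesssim(n\ell)^{-1/4}(1+u)^{-1/4}+(\ell\sqrt n)^{-c}.\tag{7}$$

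Let $\hat\omega$ be a multiple of $(1-|t|/\min(T,1))_+$ such that $\omega(y)=\int\hat\omega(t)e^{ity}dt$ dominates $\mathbb I_{[-1,1]}$. For $q\in\{1,2,4,\dots\}$, set
$$O_q=\frac1{q\ell}\sum_{j<\ell}\omega\Big(\frac{S_n^{(j)}-x}q\Big)=\int\hat\omega(qt)e^{-itx}Z_\ell(t)\,dt.$$
Since $O_q\to0$ as $q\to\infty$, we have
$$M_\ell(x)\le2\sup_qO_q\le2\sum_q|O_q-O_{2q}|.$$
Moreover, $|\hat\omega(qt)-\hat\omega(2qt)|\lesssim q|t|\,\mathbb I_{\{q|t|\le1\}}$. Split each integral $O_q-O_{2q}$ over the bands $I_\tau$. After summation over $q$, the contribution of $I_\tau$ is $O(\tau)$ surely and $O(B_\ell(\tau))$ in $L^2$. By (7), for every $u\ge0$ there is a variable $M'$ with
$$M_\ell(x)\le Cu\ell^{-1/2}+M',\qquad\|M'\|_2\lesssim(n\ell)^{-1/4}(1+u)^{-1/4}+(\ell\sqrt n)^{-c}.\tag{8}$$

Taking $u=0$ and $\ell=\lfloor n/2\rfloor$, and using stationarity, we get
$$\sup_x\mathbb P\{|S_n-x|\le1\}\lesssim n^{-1/2}.\tag{9}$$
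Since $M_\ell(x)\le\ell^{-1}\sum_{j<\ell}1/\max(1,|S_n^{(j)}-x|)$, it follows from (9) that $\|M_\ell(x)\|_2\lesssim n^{-1/4}$ for every $\ell$.

Combine this with (8) for $u=0$. Bounding the minimum of $n^{-1/4}$ and $(\ell\sqrt n)^{-c}$ by their geometric mean with weights $1-\gamma/c$ and $\gamma/c$, we find
$$(\ell/n)^\gamma\|M_\ell(x)\|_2\lesssim n^{-1/2}(\ell/n)^{\gamma-1/4}+n^{-1/4-3\gamma/2+\gamma/(4c)}.$$
The proposition now follows from (4). ∎

We record one consequence of Definition 2. Put $\mathsf g_q(y)=q/(q^2+y^2)$. A dyadic decomposition shows that, uniformly in $q\ge1$,
$$\frac1\ell\sum_{j<\ell}\mathsf g_q(S_n^{(j)}-x)\lesssim M_\ell(x).\tag{10}$$

### The linear case

Put $\tilde\varphi_n(t)=e^{-n\sigma^2t^2/2}\{1+n\kappa(it)^3/6\}$.

**Lemma 15** *For some $\vartheta>0$, we have $|\varphi_n(t)-\tilde\varphi_n(t)|\lesssim n^{-1/2-\vartheta}$ whenever $1/n\le|t|\le n^{-1/2}\log n$.*

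*Proof.* The positive exponent $\vartheta$ may decrease from line to line. Put $\nu=a/p$. By $\mathbf{A_1}$, $\eta_0=a-3\nu-2>0$. Fix $\vartheta_0\in(0,1]$ with $a-(3+\vartheta_0)\nu>2$. Let $m=\lceil|t|^{-1/(1+\nu)}\rceil$. Then $m=o(n)$, $|t|m\lesssim|t|^\vartheta$, and
$$|t|^jm^{j-1-a+j\nu}\lesssim|t|^3m^{-\eta_0}\lesssim|t|^{3+\vartheta},\qquad j=1,2,3.\tag{11}$$

Write $\xi^\circ=\xi-\mathbb E\xi$. Let $\xi_1$ and $\xi_2$ be functions of $X_k$ and $X_{k-d}$ respectively, and let $\xi_3$ be $\mathcal F_{-\infty}^{k-d-d'}$-measurable. The quantity $\mathbb E[(\xi_1^\circ\xi_2)^\circ\xi_3]$ equals both $\mathrm{Cov}(\xi_1^\circ\xi_2,\xi_3)$ and $\mathrm{Cov}(\xi_1,\xi_2\xi_3)-\mathrm{Cov}(\xi_1,\xi_2)\mathbb E\xi_3$. Therefore (1) gives
$$|\mathbb E[(\xi_1^\circ\xi_2)^\circ\xi_3]|\lesssim\max(d,d')^{-a(1-\sum_i1/q_i)}\prod_i\|\xi_i\|_{q_i}.\tag{12}$$

Let $E_k=e^{itS_k}$ and $z_k=e^{itY_k}-1$, so that $\varphi_k-\varphi_{k-1}=\mathbb E[z_kE_{k-1}]$. For $j>m$ and integrable $A$, telescoping gives
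$$\mathbb E[AE_{j-1}]=\mathbb E[A]\varphi_{j-1}+\sum_{d=1}^m\mathbb E[A^\circ z_{j-d}E_{j-d-1}]+\mathrm{Cov}(A,E_{j-m-1}).\tag{13}$$
With $A=z_j$, this and (1) show that $|\varphi_j-\varphi_{j-1}|\lesssim t^2$ for $j>m$.

Now let $k>3m$. Apply (13) to $A=z_k$, and then to each $A=z_k^\circ z_{k-d}$. By (1) and (11),
$$\varphi_k-\varphi_{k-1}=\mathbb E[z_k]\varphi_{k-1}+\sum_{d\le m}\mathrm{Cov}(z_k,z_{k-d})\varphi_{k-d-1}+\sum_{d,d'\le m}\mathbb E[A_{d,d'}E_{j-1}]+O(|t|^{3+\vartheta}),$$
where $j=k-d-d'$ and $A_{d,d'}=(z_k^\circ z_{k-d})^\circ z_j$.

In the single sum, replacing $\varphi_{k-d-1}$ by $\varphi_{k-1}$ costs $O(t^4\sum_dd^{1-a+2\nu})=O(t^4)$. In the double sum we make three replacements, each at total cost $O(|t|^{3+\vartheta})$.

- Replace $E_{j-1}$ by $E_{j-m-1}$. Here we use (12) and $\|E_{j-1}-E_{j-m-1}\|_{p/\vartheta_0}\lesssim(|t|m)^{\vartheta_0/p}$.
- Replace $\mathbb E[A_{d,d'}E_{j-m-1}]$ by $\mathbb E[A_{d,d'}]\varphi_{j-m-1}$, using (1) and (11).
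- Replace $\varphi_{j-m-1}$ by $\varphi_{k-1}$. They differ by $O(|t|m)$, and $\sum|\mathbb EA_{d,d'}|\lesssim|t|^3$ by (12).

The coefficient of $\varphi_{k-1}$ is now
$$\mathbb Ez_k+\sum_{d\le m}\mathrm{Cov}(z_k,z_{k-d})+\sum_{d,d'\le m}\mathbb EA_{d,d'}.$$
Expand it to third order in $t$, using $|e^{iy}-\sum_{l\le q}(iy)^l/l!|\lesssim|y|^{q+s}$ for $s\in[0,1]$. By (1) and (12), the Taylor remainders sum to $O(|t|^{3+\vartheta_0})$. By (11), extending the sums to infinity costs $O(|t|^{3+\vartheta})$. Since
$$\kappa=\mathbb EY_0^3+3\sum_{d\ge1}\mathbb E[Y_0^2Y_d+Y_0Y_d^2]+6\sum_{d,d'\ge1}\mathbb E[Y_0Y_dY_{d+d'}],$$
we arrive at
$$\varphi_k=(1+\lambda)\varphi_{k-1}+O(|t|^{3+\vartheta}),\qquad\lambda=-\sigma^2t^2/2+\kappa(it)^3/6.$$

For small $t$, $|1+\lambda|\le1$. Both $\varphi_{3m}$ and $(1+\lambda)^{3m}$ equal $1+O(t^2m)$. Hence
$$\varphi_n=(1+\lambda)^n+O(n|t|^{3+\vartheta}+|t|^{1+\vartheta}).$$
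Finally, $(1+\lambda)^n=\tilde\varphi_n(t)+O(nt^4+n^2t^6)$ in the stated range. ∎

**Lemma 16** *The bound (3) and Theorem 6 hold when the remainder is zero.*

*Proof.* Let $F$ be the distribution function of $S_n$. Set
$$\tilde F(z\sigma\sqrt n)=\Phi(z)-\frac{\kappa(z^2-1)\Phi'(z)}{6\sigma^3\sqrt n},$$
whose Fourier–Stieltjes transform is $\tilde\varphi_n$. The smoothing inequality ([8], §XVI.3, Lemma 1) gives
$$\sup|F-\tilde F|\le\frac1\pi\sup_x\left|\int_{-T}^Te^{-itx}\,\frac{\varphi_n(t)-\tilde\varphi_n(t)}t\Big(1-\frac{|t|}T\Big)dt\right|+\frac{C}{T\sqrt n},$$
with $C$ independent of $T$. We show that the integral is $o(n^{-1/2})$, uniformly in $x$, for every admissible $T$.

The range $|t|\le1/n$ contributes $O(1/n)$, because $|\varphi_n-\tilde\varphi_n|\lesssim nt^2$ there. Lemma 15 handles $1/n\le|t|\le n^{-1/2}\log n$. Beyond this range, $\tilde\varphi_n$ is negligible.

Put $\tau_1=n^{-1/8+2\varepsilon}$. By Lemma 11, the integral of $|\varphi_n(t)/t|$ over $n^{-1/2}\log n\le|t|\le\tau_1$ is $o(n^{-1/2})+O(\tau_1^{2b})$. This is $o(n^{-1/2})$ by (4).

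For the bands with $\tau>\tau_1$, use $\varphi_n=\mathbb EZ_\ell$ with $\ell=\lfloor n/2\rfloor$, and apply Lemma 14 with $w=n^{-1/4}$. Their contribution is
$$\lesssim\sum_{\tau>\tau_1}B_\ell(\tau)/\tau\lesssim n^{-5/8+\varepsilon}/\tau_1+n^{-b/4}\log n=o(n^{-1/2}).$$

One admissible $T$ gives the Berry–Esseen bound. Under $\mathbf{A_3}$, let $T\to\infty$. ∎

### Proof of Theorem 4

Write $K=\|R\|_{n,\gamma}$ and choose $J$ with $n/4<2^J\le n/2$. Let $U$ be uniform on $\{0,\dots,2^J-1\}$ and independent of $X$. Then $(S_n^{(U)},R^{(U)})$ has the same law as $(S_n,R)$.

Put $U_j=2^j\lfloor U/2^j\rfloor$, so that $U_0=U$ and $U_J=0$. Decompose
$$R^{(U)}=\sum_{j=0}^JD_j,\qquad D_j=R^{(U_j)}-R^{(U_{j+1})}\ \ (j<J),\qquad D_J=R.$$
Let $\mathsf M_j=M_{2^j}(x)\circ\theta^{U_j}$. Since $U_j-U_{j+1}\in\{0,2^j\}$, we have $\|D_j\|_2\lesssim K(2^j/n)^\gamma$. Proposition 3 then gives
$$\mathbb E[|D_j|\mathsf M_j]\lesssim Kn^{-1/2}2^{-2\eta(J-j)}.\tag{14}$$

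Given $(X,U_j)$, the variable $D_j$ is fixed and $U-U_j$ is uniform on $\{0,\dots,2^j-1\}$. By Definition 2 and (10), for every $q\ge1$ that is a function of $(X,U_j)$,
$$\mathbb P\{|S_n^{(U)}-x|\le q\mid X,U_j\}\le q\mathsf M_j,\qquad\mathbb E[\mathsf g_q(S_n^{(U)}-x)\mid X,U_j]\lesssim\mathsf M_j.\tag{15}$$

Let $\pi_j=(1-2^{-\eta})2^{-\eta(J-j)}$, so that $\sum_j\pi_j\le1$. For $A\ge1$, set
$$\Theta_n(A,x)=\sum_{j=0}^J\pi_j^{-1}\,\mathbb E\big[|D_j|\mathsf M_j\,\mathbb I_{\{|D_j|>A\pi_j\}}\big].$$
There is always an index $j$ with $|D_j|/\pi_j\ge|R^{(U)}|$. Applying (15) with $q=|D_j|/\pi_j$, on the event where this exceeds $A$, we obtain
$$\mathbb P\{|R|>A,\ |S_n-x|\le|R|\}\le\Theta_n(A,x).\tag{16}$$
By (14), $\Theta_n(1,x)\lesssim Kn^{-1/2}$. Together with (9), this proves (2).

Finally,
$$|\mathbb P\{S_n+R\le x\}-\mathbb P\{S_n\le x\}|\le\mathbb P\{|S_n-x|\le|R|\},$$
so (3) follows from (2) and Lemma 16. ∎

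### Proof of Theorem 6

We keep the preceding notation, with $R=R_n$. Constants may now depend on $\sup_n\|R_n\|_{n,\gamma}$. All estimates are uniform in $x=z\sigma\sqrt n$.

*Step 1: large values of the remainder.* Since $(|R^{(U)}|-A)_+\le\sum_j(|D_j|-A\pi_j)_+$, the second bound in (15) gives
$$\mathbb E[(|R|-A)_+\,\mathsf g_1(S_n-x)]\lesssim\Theta_n(A,x).\tag{17}$$
We claim that
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sqrt n\,\sup_x\Theta_n(A,x)=0.\tag{18}$$
By (14), it suffices to treat the term with $J-j=s$, for each fixed $s$. Apply (8) with $u=\sqrt A$, together with $\mathbb E[|D_j|\mathbb I_{\{|D_j|>A\pi_j\}}]\lesssim1/(A\pi_j)$. The term is at most
$$C_sn^{-1/2}(A^{-1/2}+A^{-1/8})+o(n^{-1/2}),$$
which proves (18).

*Step 2: smooth test functions.* Let $\mathcal K$ be the class of real functions $\psi(y)=\int\hat\psi(t)e^{ity}dt$ such that $\hat\psi$ is continuous with compact support and $|\psi|\lesssim\mathsf g_1$. Note that $\int\psi=2\pi\hat\psi(0)$.

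Fix an even, smooth, compactly supported $\chi$ equal to one on $[-1,1]$. For $u\ge1$, put $q=\sqrt n/u$ and $k_q(y)=\int\chi(qt)e^{ity}dt$. Then $|k_q|\lesssim\mathsf g_q$. For $\psi\in\mathcal K$, let $\psi_q=\psi-\hat\psi(0)k_q$. We claim that, for every Lipschitz function $F$,
$$\lim_{u\to\infty}\limsup_{n\to\infty}\sqrt n\,\sup_x\big|\mathbb E[F(R)\psi_q(S_n-x)]\big|=0.\tag{19}$$

Write the expectation in terms of $(S_n^{(U)},R^{(U)})$, and fix $s=J-j$. By (14) and (15), replacing $R^{(U)}$ by $R^{(U_j)}$ costs at most a constant times
$$\sum_{i<j}\mathbb E[|D_i|\mathsf M_i]\lesssim n^{-1/2}2^{-2\eta s},$$
uniformly in $q\ge1$. With $\ell=2^j$, the new expectation equals
$$\mathbb E\Big[F(R)\int\{\hat\psi(t)-\hat\psi(0)\chi(qt)\}e^{-itx}Z_\ell(t)\,dt\Big].$$
The expression in braces is bounded. For large $n$ it is supported in a fixed interval $[-T,T]$, and $T$ is admissible by $\mathbf{A_3}$. It is also $o(1)$ on $|t|\le u/\sqrt n$. By (7) and the Cauchy–Schwarz inequality, the expectation is at most $C_su^{-1/4}n^{-1/2}+o(n^{-1/2})$ in modulus. Let $n\to\infty$, then $u\to\infty$, then $s\to\infty$. This proves (19).

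*Step 3: two consequences.* Let $\psi_0\in\mathcal K$ be the Fejér probability density. We have
$$\sigma\sqrt n\;\mathbb E[Rk_q(S_n-x)]=\int\chi\Big(\frac v{\sigma u}\Big)e^{-ivz}\,\mathbb E\big[Re^{ivS_n/(\sigma\sqrt n)}\big]dv.$$
Dominated convergence and (19), with $F$ the identity, give
$$\sigma\sqrt n\;\mathbb E[R\,\psi_0(S_n-x)]=\Lambda(z)+o(1).\tag{20}$$

If $\psi\in\mathcal K$ has integral zero, (19) says that $\mathbb E[F(R)\psi(S_n-x)]=o(n^{-1/2})$. The indicator of a bounded interval $I$ lies between two members of $\mathcal K$ whose integrals are arbitrarily close to $|I|$. One may take the Beurling–Selberg functions, see [18]. Also, $\mathbb E\psi_0(S_n-x)\lesssim n^{-1/2}$ by (9). Hence, for bounded Lipschitz $F\ge0$,
$$\mathbb E\big[F(R)\,(\mathbb I_I-|I|\psi_0)(S_n-x)\big]=o(n^{-1/2}).\tag{21}$$

*Step 4: conclusion.* Set
$$\Xi(y,v)=\mathbb I_{\{y+v\le0\}}-\mathbb I_{\{y\le0\}}+v\psi_0(y).$$
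By (20) and Lemma 16, it remains to show that $\mathbb E\,\Xi(S_n-x,R)=o(n^{-1/2})$.

Fix $A\ge2$ and $\delta>0$ with $A/\delta$ an integer. For integers $|k|\le A/\delta$, let $F_k(v)=(1-|v/\delta-k|)_+$. These functions sum to one on $[-A,A]$ and to at most one elsewhere.

For fixed $v$, the function $\Xi(\cdot,v)$ has the form $\pm(\mathbb I_I-|I|\psi_0)$. So (21) gives $\mathbb E[F_k(R)\Xi(S_n-x,k\delta)]=o(n^{-1/2})$. On the support of $F_k$,
$$|\Xi(y,v)-\Xi(y,k\delta)|\le\mathbb I_{\{|y+k\delta|\le\delta\}}+\delta\psi_0(y).$$
By (21) again, the resulting errors sum to at most $3\delta\,\mathbb E\psi_0(S_n-x)+o(n^{-1/2})$.

For $|v|>A$, we have
$$|\Xi(y,v)|\le\mathbb I_{\{|y|\le|v|\}}+2(|v|-A/2)_+\psi_0(y).$$
Using (16) and (17), we conclude that
$$|\mathbb E\,\Xi(S_n-x,R)|\lesssim\delta n^{-1/2}+\Theta_n(A/2,x)+o(n^{-1/2}).$$
Let $n\to\infty$, then $\delta\to0$, then $A\to\infty$, and use (18). ∎

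### Proof of Theorem 7

Send some of the indices in $\mathbf{A_4}$ to infinity, far apart from each other. By absolute regularity and truncation, the moment bound persists when any arguments of $h$ are replaced by independent variables with law $\mu$. By Jensen's inequality and Fubini's theorem, each $h_d$ is well defined under all these laws, satisfies the same type of bound, and integrates to zero against $\mu$ in each argument.

Put $a'=a(1-2/p)>2$. The next lemma adapts Yoshihara's argument [21].

**Lemma 17** *Let $I_0\subset I\subset\mathbb Z$, with $|I_0|\le k$ and $|I|\le N$. Let $2\le d\le r$, and let $\mathcal A$ be a family of $d$-element subsets of $I$, each of which meets $I_0$. Then*
$$\mathbb E\Big(\sum_{\{i_1,\dots,i_d\}\in\mathcal A}h_d(X_{i_1},\dots,X_{i_d})\Big)^2\le kN^{2d-3}\epsilon_d(N),$$
*where $\epsilon_d$ is bounded, and $\epsilon_d(N)\to0$ as $N\to\infty$ if $d\ge3$.*

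*Proof.* Expand the square. Each term has $2d$ indices, counted with multiplicity. Let $D$ be the largest distance from one of them to its nearest neighbour.

If $D\ge1$, replace the observation at an index attaining this maximum by an independent copy. This changes the joint law by at most $3\beta(D)$ in total variation, and makes the expectation zero. The product of the two kernels is bounded in $L^{p/2}$ under both laws. By Hölder's inequality, the term is $O((1+D)^{-a'})$. This bound also holds for $D=0$.

We now count the terms with $D\le2^j$. Joining indices at distance at most $2^j$ produces $s\le d$ clusters, one of which meets $I_0$. The number of such terms is therefore
$$\lesssim\sum_{s=1}^dkN^{s-1}\min(2^j,N)^{2d-s}\lesssim kN^{d-1}\min(2^j,N)^d.$$
So we may take $\epsilon_d(N)=C\sum_{j\ge0}2^{j(2-a')}\min(2^j/N,1)^{d-2}$. ∎

*Proof of (i).* The Hoeffding decomposition reads
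$$\frac nr\,(U_n(h)-\mu(h))=S_n+R_n,\qquad R_n=\frac nr\sum_{d=2}^r\binom rdU_n(h_d).$$
Lemma 17 gives $\|R_n\|_2\lesssim1$. In $R_n^{(k)}-R_n$, all terms cancel except those whose index sets meet $\{1,\dots,k\}$ or $\{n+1,\dots,n+k\}$. The lemma then gives $\|R_n^{(k)}-R_n\|_2^2\lesssim k/n$. Thus $\|R_n\|_{n,1/2}$ is bounded, and Theorem 4 applies.

*Proof of (ii).* The replacement argument above gives $|\mathbb Eh_2(X_0,X_k)|\lesssim k^{-a'}$. Applying (1) conditionally on $X'$, or on $X$, bounds the general term of $\Gamma$ by $O((1+\max(|k|,|l|))^{-a'})$. Both series therefore converge absolutely.

Let $Q=\sum_{1\le i<j\le n}h_2(X_i,X_j)$. By Lemma 17, $R_n-(r-1)Q/n\to0$ in $L^2$. Fix $u$ and put $t=u/(\sigma\sqrt n)$. By Theorem 6, it suffices to prove that
$$n^{-1}\mathbb E[Qe^{itS_n}]\to\Big(\Delta-\frac{u^2\Gamma}{2\sigma^2}\Big)e^{-u^2/2}.\tag{22}$$
Indeed, the right-hand side is the Fourier transform of $\{\Delta+\Gamma(z^2-1)/(2\sigma^2)\}\Phi'(z)$.

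Fix an integer $K\ge2$. Choose $K$ blocks in $\{1,\dots,n\}$, of length $\ell=\lfloor n/K\rfloor-\lfloor\sqrt n\rfloor$, separated by gaps of length $\lfloor\sqrt n\rfloor$. Discarding all other observations changes $tS_n$ and $Q/n$ by $o(1)$ in $L^2$, the latter by Lemma 17.

Let $\mathsf S_j$ be the sum of the $Y_i$ over block $j$. Let $Q_1$ be the sum of $h_2$ over pairs inside block 1, and let $Q_{12}$ be its sum over pairs with one index in each of blocks 1 and 2. Lemma 17 gives $\|Q_1\|_2+\|Q_{12}\|_2\lesssim\ell$. This bound does not depend on the distance between the blocks, so it also holds for independent blocks.

Since $K\beta(\lfloor\sqrt n\rfloor)\to0$, we may now take the blocks to be independent, at a cost $o(1)$ in (22). Put $\zeta_j=e^{it\mathsf S_j}$. By degeneracy of $h_2$, the expectation becomes
$$K\varphi_\ell(t)^{K-1}\mathbb E[Q_1\zeta_1]+\binom K2\varphi_\ell(t)^{K-2}\mathbb E[Q_{12}(\zeta_1-1)(\zeta_2-1)].$$

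As $n\to\infty$, we have $\varphi_\ell(t)\to e^{-u^2/(2K)}$. Absolute convergence of the two series gives $\mathbb EQ_1/\ell\to\Delta$ and $\mathbb E[Q_{12}\mathsf S_1\mathsf S_2]/\ell^2\to\Gamma$. Moreover, $|\mathbb E[Q_1(\zeta_1-1)]|\lesssim\ell K^{-1/2}$.

Uniform integrability of $S_\ell^2/\ell$ gives $\|\zeta_j-1-it\mathsf S_j\|_2\le\delta_K|t|\sqrt\ell$, where $\delta_K\to0$ as $K\to\infty$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E[Q_{12}(\zeta_1-1)(\zeta_2-1)]=-t^2\ell^2\{\Gamma+o(1)+O(\delta_K)\}.$$
Divide by $n$, let $n\to\infty$, and then let $K\to\infty$. This proves (22). ∎

### Proof of Corollary 9

We may assume $\mathbb EW_0=0$. For bounded Hilbert-valued variables, inequality (1) with $q=q'=\infty$ holds for the inner product, see [6].

Expand $\mathbb E|W_1+\dots+W_k|^4$ and order the indices of each term as $i_1\le i_2\le i_3\le i_4$. The term is the expected inner product of $W_{i_1}$ with a bounded function of the other three variables. The same holds for $W_{i_4}$. So the term is $O(\alpha(\max(i_2-i_1,i_4-i_3)))$, and
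$$\mathbb E|W_1+\dots+W_k|^4\lesssim k^2\sum_{d\ge0}(d+1)\alpha(d)\lesssim k^2.$$

Put $\Psi(v)=H(v)-H(0)-\langle\nabla H(0),v\rangle$ and $R_n=n\Psi(\bar W_n)$. Then $|\Psi(v)-\Psi(v')|\lesssim(|v|+|v'|)|v-v'|$. The Cauchy–Schwarz inequality gives $\|R_n\|_2\lesssim1$ and $\|R_n^{(k)}-R_n\|_2\lesssim\sqrt{k/n}$. Theorem 4 applies with $\gamma=1/2$ and $p$ large. ∎

### Proof of Proposition 10

Write $R_n=L_n(S_n)$. Since $0\le L_n(y)\le\log(1+\sqrt n/|y|)$, the norms $\|R_n\|_2$ are bounded. Differentiation shows that
$$|L_n(y)-L_n(y')|\le\big|\log|y|-\log|y'|\big|.$$

For $k\le n$, the Gaussian variables $D=S_n^{(k)}-S_n$ and $(S_n^{(k)}+S_n)/2$ are independent. Their variances are $2k$ and $n-k/2$. Hence
$$\|R_n^{(k)}-R_n\|_2^2\lesssim n^{-1/2}\,\mathbb E\int\big(\log|y+D|-\log|y|\big)^2dy\lesssim n^{-1/2}\,\mathbb E|D|\lesssim(k/n)^{1/2}.$$
This proves the first assertion.

For large $n$, we have $L_n(y)>\frac14\log n$ whenever $|y|\le\frac14\log n$. Since $L_n\ge0$, the inequality $S_n+R_n\le0$ forces $S_n\le-\frac14\log n$. The probability of this event is $\Phi(-\log n/(4\sqrt n))$, which proves the second assertion. ∎
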